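# The Price of Planning in a Learned Latent Space for General-Sum POMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning methods for Partially Observable Markov Games (POMGs) compress recent history into a variable that predicts the future, and then act on that variable. In this paper, we determine the exponent with which prediction error turns into equilibrium gap. We study finite $L$-decodable games with shared history and *latent policies*, which read only the current representation. Deviating players may read the history.

For every $L\ge2$, we construct two-player games with binary actions in which the representation predicts the entire future within total variation $\xi$, yet every latent policy has gap $\Omega(\xi^{1/(L+1)})$. For fixed horizon and action counts, we prove a matching upper bound for Nash, correlated and coarse correlated equilibria. In our example, fitting the representation by maximum likelihood over three candidates and then acting on it takes $\Omega_L(\varepsilon^{-2L-2})$ episodes to reach gap $\varepsilon$. Finally, if the action sets may grow polynomially in $1/\xi$, the best latent Nash gap can stay constant as $\xi\to0$, already for $L=2$, while the coarse correlated gap vanishes.

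## 1 Introduction

POMGs model strategic interaction when the state is hidden. Their histories are too numerous to plan over, which motivates planning with a learned representation. The recent optimistic value iteration (OVI) framework [1] takes this approach. For $L$-decodable games, its representation method LLVR fits a latent variable that predicts future observations from the last $L$ steps. Action values are regressed on this representation, and the players follow an equilibrium of the fitted values.

The oracle-based analysis in [1] converts squared prediction error $\zeta$ into gap $O(\sqrt\zeta)$, and the headline sample bounds scale as $\varepsilon^{-2}$. The same rates are stated for Nash equilibria (NE), correlated equilibria (CE) and coarse correlated equilibria (CCE).

In this work, we ask for the best guarantee available to *any* planner whose output acts on the representation. The planner may know the true game and use unlimited computation. The obstacle is that the representation predicts the environment, while a player must also predict her opponents. When they act on a learned encoder, its errors become relevant to her payoff.

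Table 1: Worst-case gap of the best latent policy with shared history. The prediction error $\xi$ plays the role of $\sqrt\zeta$. The horizon and number of players are fixed.

| Games | Gap |
|---|---|
| $L=1$, identical interests, or two-player constant-sum | $O(\xi)$ for NE, CE, CCE |
| General-sum, $L\ge2$, horizon $L+1$, binary actions | $\Theta(\xi^{1/(L+1)})$ for NE, CE, CCE |
| General-sum, $L=2$, horizon 3, $O(\xi^{-2})$ actions per player | $\Omega(1)$ for NE; $O(\xi^{1/3}\log(1/\xi))$ for CCE |

Our contributions are as follows:

- We show that best responses can amplify one small encoder error across the whole decoding window. The resulting lower bound holds even for CCEs formed by mixing latent policies with a hidden random seed. It also yields a sample lower bound for latent planning after maximum likelihood estimation (MLE).
- We show that the exponent $1/(L+1)$ is attainable at every horizon.
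- We separate NE from CCE by showing that latent Nash equilibria admit no vanishing error bound independent of the size of the game.

### 1.1 Related Work

**Learning under partial observability.** Efroni et al. [2] introduced multi-step decodability and proved an $\Omega(A^L/\varepsilon^2)$ sample lower bound for one agent with $A$ actions. Zhang et al. [3] developed the single-agent representation underlying LLVR. Equilibrium learning has been studied for low-rank Markov games [4] and weakly revealing POMGs [5]. Our lower bound places $L$ in the exponent of the *accuracy*, which has no single-agent counterpart (Proposition 9).

**Compression of states and histories.** Information-state methods require the compression to update recursively or to predict its own next value [6; 7]. Such conditions support guarantees for teams and games [8; 9; 11], and history truncation [10] satisfies the first automatically. An encoder applied afresh to each window need satisfy neither. Tang et al. [11] give a nonexistence example for a strategy-dependent compression under asymmetric information. Our examples have symmetric information and a fixed compression of arbitrarily small error. For one agent or zero-sum play, preserving optimal action values suffices [12; 13].

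**Stability of equilibria.** Equilibrium selection in general-sum value iteration is known to be unstable [14; 15, Appendix E]. Neyman [16] obtains globally continuous selections of robust approximate correlated equilibria, and local selections for Nash equilibria. Instability of a selection rule leaves open that some other latent policy works. Our lower bounds cover every latent policy, and we know of no earlier sharp rate for this question.

The constructions borrow the idea of contagion through best responses [17; 18] and the indifference argument for all-pay auctions [19]. The upper bound uses two standard tools, entropy regularization and randomly shifted rounding (see, e.g., [20]).

## 2 Background

There are $M$ players and $H$ steps, and all sets are finite. At step $h$, the players see $\tau_h=(o_1,a_1,\ldots,o_h)$ and choose a joint action $a_h$. This shared history is the one used by the policy updates in [1, equations 1–3]. Player $i$ then receives $r_{h,i}(a_h,o_{h+1})\in[0,1]$. Action sets may depend on the step. Player $i$ has at most $A_i$ actions, and $|\mathcal A|=\prod_iA_i\ge2$.

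The *window* is $w_h=(o_{h-L+1},a_{h-L+1},\ldots,o_h)$, truncated at the start of the episode. A game is *$L$-decodable* if the window determines the belief over states. In that case $o_{h+1}\sim P_h(\cdot\mid w_h,a_h)$, and we fix a version of this kernel on all windows. We write $wao$ for the window following $w$ after $(a,o)$. In our examples, the window determines the state itself.

**Definition 1** (Equilibrium gap). *A policy specifies distributions $\pi_h(\cdot\mid\tau_h)$ over joint actions. $\mathrm{Gap}(\pi)$ is the largest gain in expected total reward that one player can obtain by switching to a history-dependent policy. The policy is an $\varepsilon$-CCE if $\mathrm{Gap}(\pi)\le\varepsilon$, and an $\varepsilon$-NE if it is also a product policy. It is an $\varepsilon$-CE if the gain is at most $\varepsilon$ even when the deviator sees her current recommended action.*

A lower bound on Gap therefore applies to all three concepts.

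A *plan* $\sigma$ from step $h$ chooses joint actions using only what happens after $\tau_h$. Let $P^\sigma(\cdot\mid w)$ be the resulting law of $(a_h,o_{h+1},\ldots,o_{H+1})$.

**Definition 2** (Representation error). *A representation consists of encoders $z_h=\phi_h(w_h)$ and a decoder that predicts a law $\hat P^\sigma(\cdot\mid z_h)$ for each plan. Put*
$$e_h(w)=\max_\sigma \mathrm{TV}\big(P^\sigma(\cdot\mid w),\hat P^\sigma(\cdot\mid\phi_h(w))\big).$$
*The uniform error is $\max_{h,w}e_h(w)$. The average error is $\max_{h,\pi}\mathbb E^\pi e_h(w_h)$.*

**Definition 3** (Latent policy). *A policy is latent if $\pi_h(\cdot\mid\tau_h)$ depends only on $h$ and $z_h$.*

We impose no continuity or linearity on this dependence. For LLVR, take $\phi_h(w)=(\hat p_h(\cdot\mid w,a))_a$. Applying a fixed equilibrium rule to action values $\langle\hat p_h(\cdot\mid w,a),\omega_{h,i}\rangle$ then gives a latent policy.

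## 3 Lower Bound for Latent Planning

### 3.1 The Construction

Fix integers $L\ge2$ and $m\ge10^5$. Set $H=L+1$ and $n_h=m^{h-1}$. Two players alternate, and the mover at step $h$ chooses $a_h\in\{\pm1\}$.

For $h\le H$, the observations $o_h=u_h$ are independent with laws $p_h$. Here $p_1$ is uniform on $\{\pm1\}$, and
$$p_h(u)=\frac{(n_h-|u|)_+}{n_h^2},\qquad u\in\mathbb Z,\quad h\ge2.$$
The state is $(u_h,t_h)$, where
$$t_1=u_1,\qquad t_2=u_2,\qquad t_{h+1}=u_{h+1}+a_ht_h\quad(2\le h<H).$$
Thus $|t_h|\le2n_h$. The terminal state and observation is a sign $o_{H+1}$ with mean $a_Ht_H/n_{H+1}$. For $h\ge2$, the state is a function of $(u_2,a_2,\ldots,u_h)$, so the game is $L$-decodable.

Write $a_{H+1}=o_{H+1}$. The player who moves at step $h$ is paid $\lambda_h\mathbf 1\{a_{h+1}=+1\}$ once that sign is realized. The weights $\lambda_h$ are specified below.

The representation is
$$z_1=0,\qquad z_2=t_2+a_1u_1,\qquad z_h=t_h\quad(h\ge3).$$
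The decoder runs the true dynamics from $t_h=z_h$. It is exact for $h\ge3$. It is also exact at step 1, because $u_1$ has no effect on later observations. At step 2, it misses only the mean of the final sign, by $1/n_{H+1}$. The uniform error is therefore
$$\xi=\tfrac12m^{-(L+1)}.$$

This is a latent variable model with a binary latent variable. Indeed, the predicted law is affine in $z_h$. It is the mixture of the laws started from $\pm n_{H+1}/2$, with weights $\frac12\pm z_h/n_{H+1}$.

### 3.2 Equilibrium Gap and Sample Complexity

**Theorem 4** (Amplification of representation error). *Consider the game and representation above.*

*(a) If all $\lambda_h=1$, every latent policy satisfies*
$$\mathrm{Gap}(\pi)\ge\frac1{2000m}\ge\frac{\xi^{1/(L+1)}}{2000}.$$

*(b) If $\lambda_h=10^{-4(H-h)}$ and $m\ge10^{4L+5}$, every mixture of latent policies has gap at least $10^{-4(L+1)}/m$. The mixture draws one policy per episode and hides the draw from the deviator.*

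The last mover gains order $1/m$ by playing the sign of $t_H$. Once she does so, the previous mover gains order $1/m$ by playing the sign of $t_{H-1}$, although that number is $m$ times smaller. This continues back to the first mover, who would need to know the discarded bit $u_1$. Appendix A shows that approximate and randomized responses cannot break the chain.

MLE produces such an encoder error with constant probability. Consider the three encoders $z_2=u_2+\beta a_1u_1$, for $\beta\in\{-1,0,1\}$, with the same decoder. This class is realizable, since $\beta=0$ is exact.

**Corollary 5** (MLE followed by latent planning). *In the game of Theorem 4(a), collect $1\le N\le m^{2L+2}/200$ episodes by any adaptive exploration rule. Choose $\beta$ to maximize the decoder's likelihood of $o_3,\ldots,o_{H+1}$, given $z_2$ and the actions. With probability at least $1/5$, every latent policy for the fitted representation has gap at least $1/(2000m)$.*

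Thus this procedure needs $\Omega_L(\varepsilon^{-2L-2})$ episodes in the worst case to reach gap $\varepsilon$ with probability above $4/5$.

**Remark 6** (Comparison with [1]). These bounds apply to planning in the span of the representation, as in [1, Section 5 and Appendix C]. They do not apply to exact Bellman backups over all raw windows, whose output need not be latent. In particular, Corollary 5 is not a lower bound for all learners. Our decoder predicts $L$ observations from step 2. With the shorter future used in [1], the three encoders have identical likelihoods at every sample size.

**Remark 7** (Frame stacking). Insert $k$ blank steps between each $u_h$ and the ensuing move, freezing the state and representation. The game becomes $L(k+1)$-decodable. Theorem 4 then also holds for policies that read the last $k$ observations, actions and representations, since at each move these reveal only $z_h$.

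## 4 Matching Upper Bound

The next theorem is an existence result, and its construction uses the true model. Proofs for this section are in Appendix B.

**Theorem 8** (Attainability of the exponent). *Every $L$-decodable game with shared history and a representation of average error at most $\xi>0$ has:*

*(a) a latent $\varepsilon$-CCE and a latent $\varepsilon$-CE with*
$$\varepsilon=16H^2\log(|\mathcal A|D)\,\xi^{1/(L+1)},$$
*where $D=\sum_iA_i$ for CCE and $D=\sum_iA_i^{A_i}$ for CE;*

*(b) a latent $\varepsilon$-NE with $\varepsilon=8MH^2|\mathcal A|\big(|\mathcal A|^H\xi\big)^{1/(L+1)}$.*

*If the uniform error is at most $\xi$, part (a) holds in the continuation game from every history.*

Both overlapping windows and general-sum payoffs are needed for the slower rate.

**Proposition 9** (Linear rate). *In the setting of Theorem 8, suppose that $L=1$, or all players have the same rewards, or the game is two-player constant-sum. Then there is a latent $8H^2\xi$-NE.*

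The last two cases follow the value-abstraction argument of [12; 13].

## 5 Nash Equilibria Admit No Size-Free Bound

The CCE bound depends only logarithmically on the number of actions. No such bound is possible for NE.

**Theorem 10** (Nash separation). *There is an absolute constant $c>0$ with the following property. For every $\xi\in(0,1)$, each statement below holds for some two-player, 2-decodable game with shared history, $H=3$, and a representation of uniform error at most $\xi$.*

*(a) Each player has $O(\xi^{-2})$ actions, and every latent product policy has gap at least $c$.*

*(b) Each player has at most two actions, and every latent product policy has a reachable history from which some player can gain at least $c$.*

By Theorem 8, the first game has a latent CCE of gap $O(\xi^{1/3}\log(2/\xi))$. The second has a latent CE of gap $O(\xi^{1/3})$ from every history.

The proof, in Appendix C, has three parts. A coordination game forces Nash behavior to jump as a parameter varies. Near the jump, a player can profit by steering the encoder's error. An initial auction makes play reach the jump with constant probability, wherever the policy places it.

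## 6 Conclusion

For general-sum $L$-decodable games with shared history and $L\ge2$, latent policies convert prediction error into equilibrium gap with optimal exponent $1/(L+1)$, at fixed action counts and fixed horizon $H\ge L+1$. A faster guarantee requires either an additional condition on the encoder, such as predicting its own next value, or policies that retain more history. We leave open whether the factor $|\mathcal A|^H$ in Theorem 8(b) is necessary, and whether the constant in Theorem 4(b) must decay with $L$.

## A Proofs for Section 3

### A.1 One-Step Estimates

Fix a latent policy. For $h\ge2$, let $f_h(x)$ be its probability of playing $+1$ at $z_h=x$, extended arbitrarily to a map $\mathbb Z\to[0,1]$. Let $f_1$ be the constant function $\Pr(a_1=+1)$. Define
$$G_h(y)=\sum_up_{h+1}(u)f_{h+1}(u+y)\quad(h<H),\qquad G_H(y)=\frac12+\frac y{2n_{H+1}}.$$
For all $1\le h<H$, we have $z_{h+1}=u_{h+1}+a_ht_h$. Hence, if the next mover follows the policy, $\Pr(a_{h+1}=+1\mid\tau_h,a_h)=G_h(a_ht_h)$. The same formula holds for $h=H$.

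For $h\ge2$, a unit shift changes $p_h$ by $p_h(0)=1/n_h$ in total variation. Consequently, for all $h$,
$$|G_h(y)-G_h(y')|\le |y-y'|/n_{h+1}.\tag{1}$$

Let $b_h(x)=|f_h(x)-\mathbf 1\{x>0\}|$. For $x\ne0$, this is the probability of playing against the sign of $x$. Set
$$W_h=\sum_xp_h(x)b_h(x)\frac{|x|}{n_h},\qquad R_h=\sum_xp_h(x)b_h(x)\big[G_h(|x|)-G_h(-|x|)\big].$$
Then $W_1=1/2$ and $|R_h|\le2/m$. Put $W_{H+1}=0$ and $\alpha=10^{-3}$.

**Lemma 11** (Propagation of incentives). *If $W_{h+1}\le\alpha$, then $R_h\ge W_h/m$.*

*Proof.* Write $n=n_{h+1}$. It suffices to prove $G_h(y)-G_h(-y)\ge y/n$ for integers $1\le y\le n_h$. For $h=H$ this is an equality, so let $h<H$. Note that $y\le n/32$.

The difference equals $\sum_xf_{h+1}(x)\psi(x)$, where $\psi(x)=p_{h+1}(x-y)-p_{h+1}(x+y)$. The function $\psi$ vanishes at zero and for $|x|\ge n+y$. It satisfies $|\psi|\le2y/n^2$ and
$$\sum_{x>0}\psi(x)=\Pr(-y<u_{h+1}\le y)\ge\frac{2y(n-y)}{n^2}\ge\frac{3y}{2n}.$$
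It therefore suffices to show
$$\sum_{0<|x|<n+y}b_{h+1}(x)\le n/4.$$

At most $2(n/32)+2(n/32+y)\le3n/16$ of these integers have $|x|<n/32$ or $|x|>31n/32$. Each remaining integer satisfies $p_{h+1}(x)|x|/n\ge31/(1024n)$. The remaining terms thus total at most $1024\alpha n/31\le n/16$. ∎

**Lemma 12** (Payoff of one move). *Suppose the opponent of the mover at step $h$ follows the policy. Let $J_h=\Pr(a_{h+1}=+1)$ and $B_h=\sum_xp_h(x)G_h(|x|)$. Whatever the mover did earlier:*

- *if she plays the sign of $t_h$ (either action when $t_h=0$), then $J_h\ge B_h-2/m^2$;*
- *if she follows the policy at step $h$, then $J_h\le B_h-R_h+9/m^2$.*

*Proof.* For $h=1$, the two values are exactly $B_1$ and $B_1-R_1$. Let $h\ge2$.

In the first case $J_h=\mathbb EG_h(|t_h|)$. The claim follows from $|t_h-u_h|\le2n_{h-1}$ and equation 1.

In the second case, put
$$F_h(x)=f_h(x)G_h(x)+(1-f_h(x))G_h(-x).$$
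Its mean under $p_h$ is $B_h-R_h$. Since $|t_h-z_h|\le1$, we have $|J_h-\mathbb EF_h(z_h)|\le1/m^2$.

The variable $z_h$ is $u_h$ plus an independent shift of size at most $2n_{h-1}$. Its law is therefore within $2/m$ of $p_h$. Both laws are supported on $[-2n_h,2n_h]$, where $F_h$ has oscillation at most $4/m$. Replacing one law by the other costs at most $8/m^2$. ∎

### A.2 Proof of Theorem 4

Let $h$ be the largest index with $W_h>\alpha$. It exists because $W_1=1/2$. Lemma 11 gives
$$R_h\ge\alpha/m,\qquad R_j\ge0\quad(j>h).\tag{2}$$

**Part (a).** Let the mover at step $h$ play the sign of $t_h$ there and follow the policy elsewhere. Her rewards from earlier moves are unchanged. By Lemma 12, $J_h$ increases by at least $\alpha/m-11/m^2$.

Her later moves occur at steps $j\ge h+2\ge3$, where $J_j=\mathbb EF_j(z_j)$. With or without the deviation, the law of $z_{h+2}$ is within $2/m$ of $p_{h+2}$. The two laws are thus within $4/m$ of each other.

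From then on, $z_j$ evolves by the same Markov kernels in both cases. Any two rows of each kernel are within $4/m$, so each step contracts total variation by that factor. Hence $J_j$ changes by at most $(4/m)^{j-h}$, and these changes sum to at most $32/m^2$. Her total gain is at least
$$\frac\alpha m-\frac{43}{m^2}\ge\frac1{2000m}.$$

**Part (b).** Write $\rho=10^{-4}$. For each player, consider the deviation that plays the sign of $t_j$ at all her moves. These deviations do not depend on the policy.

Fix a component of the mixture, with its index $h$ from equation 2. We have $\sum_{j<h}\lambda_j\le2\rho\lambda_h$, $\sum_j\lambda_j\le2$ and $\lambda_h\ge\rho^L$. By Lemma 12, the two unilateral gains sum to at least
$$\sum_j\lambda_j\Big(R_j-\frac{11}{m^2}\Big)\ge\frac{\rho^L(\alpha-4\rho)}m-\frac{22}{m^2}\ge\frac{2\rho^{L+1}}m.$$
Averaging over components, one of the two players gains at least $\rho^{L+1}/m$. ∎

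### A.3 Proof of Corollary 5

Theorem 4(a) also holds for $\beta=-1$, by relabeling $u_1$. It remains to bound the probability that $\beta=0$ is not a maximizer.

Put $n=m^{L+1}$. In one episode, the final sign $o$ has conditional mean $\mu$ with $|\mu|\le2/m$. Candidate $\beta$ predicts mean $\mu+\beta s/n$, where $s=u_1a_1\cdots a_H$. Its likelihood ratio against the truth is $1+\beta X$, where
$$X=\frac{so}{n(1+\mu o)}.$$
Conditionally on everything before $o$, this variable has mean zero and second moment at least $n^{-2}$. Also $|X|\le b:=1.01/n$.

Let $S_k$ be the sum of these variables over the first $k$ episodes. Then $k/n^2\le\mathbb ES_k^2\le kb^2$. Expanding the fourth power and using $4|S||X|^3\le2S^2X^2+2X^4$ gives
$$\mathbb ES_{k+1}^4\le\mathbb ES_k^4+(8k+3)b^4.$$
Hence $\mathbb ES_N^4\le4N^2b^4$. The Paley–Zygmund inequality yields
$$\Pr\Big(|S_N|>\frac{\sqrt N}{10n}\Big)\ge\frac{0.99^2}{4(1.01)^4}>\frac15.$$

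On this event $|S_N|>Nb^2$, because $N\le n^2/200$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, one of $\beta=\pm1$ has log-likelihood ratio at least $|S_N|-Nb^2>0$. ∎

## B Proofs for Section 4

### B.1 Predictive Distance and Stable Selection

Define $d_h(w,w')=\max_\sigma\mathrm{TV}(P^\sigma(\cdot\mid w),P^\sigma(\cdot\mid w'))$, with $d_{H+1}=0$. For every joint action $a$,
$$\begin{aligned}\mathrm{TV}\big(P_h(\cdot\mid w,a),P_h(\cdot\mid w',a)\big)&\le d_h(w,w'),\\ \sum_oP_h(o\mid w,a)\,d_{h+1}(wao,w'ao)&\le2d_h(w,w').\end{aligned}\tag{3}$$
The first inequality follows by marginalization.

For the second, use the plan that plays $a$ and then, after each $o$, attains $d_{h+1}(wao,w'ao)$. Form a hybrid law by drawing $o$ from $P_h(\cdot\mid w,a)$ and continuing from $w'ao$. The left side is the distance between this hybrid and the law from $w$. Both are within $d_h(w,w')$ of the law from $w'$.

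In each fiber of $\phi_h$, fix a window minimizing $e_h$. Write $\bar w$ for the one in the fiber of $w$. The triangle inequality gives
$$d_h(w,\bar w)\le2e_h(w).\tag{4}$$

**Lemma 13** (Stable selection). *Fix $\eta>0$, and consider one-step games with payoff arrays $Q=(Q_i(a))_{i,a}$.*

*(a) There is a deterministic rule $\mathrm{Sel}$ returning an $\eta$-CCE, or an $\eta$-CE, with*
$$\|\mathrm{Sel}(Q)-\mathrm{Sel}(Q')\|_1\le\frac{4\log(|\mathcal A|D)}\eta\|Q-Q'\|_\infty.$$

*(b) There is a random rule that always returns an $\eta$-NE, with*
$$\mathbb E\|\mathrm{Sel}(Q)-\mathrm{Sel}(Q')\|_1\le\frac2\eta\sum_{i,a}|Q_i(a)-Q_i'(a)|.$$

*Proof.* (a) Index deviations by pairs $(i,\omega)$, where $\omega$ maps player $i$'s actions to her actions. For CCE, allow only constant maps. There are at most $D$ pairs. Set
$$B_{(i,\omega),a}=Q_i(\omega(a_i),a_{-i})-Q_i(a),\qquad t=\eta/\log(|\mathcal A|D).$$
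With $\mathrm{Ent}$ denoting Shannon entropy, let $(p,y)$ be the unique saddle point over probability simplices of
$$\min_p\max_y\ \big\{y^\top Bp-t\,\mathrm{Ent}(p)+t\,\mathrm{Ent}(y)\big\}.$$
Return $p$. An exact equilibrium $p^\circ$ has $Bp^\circ\le0$, so the saddle value is at most $t\log D$. Every entry of $Bp$ is therefore at most $t\log D+t\log|\mathcal A|=\eta$.

The saddle point is interior, so both $B^\top y+t\log p$ and $-Bp+t\log y$ are constant vectors. Subtracting these conditions for $Q$ and $Q'$ gives
$$\begin{aligned}&t\langle p-p',\log p-\log p'\rangle+t\langle y-y',\log y-\log y'\rangle\\&\qquad=(y-y')^\top(B-B')p'-y'^\top(B-B')(p-p').\end{aligned}$$
Let $s=\|p-p'\|_1+\|y-y'\|_1$. By Pinsker's inequality, the left side is at least $ts^2/2$. The right side is at most $2s\|Q-Q'\|_\infty$. This proves (a).

(b) Draw $U$ uniformly from $[0,1)$ and round all payoffs down to the grid $\eta(\mathbb Z+U)$. Return an NE of the rounded game, chosen as a fixed function of the integer grid indices. It is an $\eta$-NE of $Q$. Two numbers $x,x'$ round differently with probability at most $|x-x'|/\eta$, so a union bound finishes the proof. ∎

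### B.2 Proof of Theorem 8

For part (a), set $\kappa=4\log(|\mathcal A|D)$ and $\chi=\xi$. For part (b), set $\kappa=2M|\mathcal A|$ and $\chi=|\mathcal A|^H\xi$. Let
$$\eta=3H\kappa\chi^{1/(L+1)},\qquad K=\kappa/\eta.$$
The claimed bound is $4H\eta/3$. It is trivial if $\eta>1$, so assume $\eta\le1$.

**A policy on windows.** Use the corresponding rule of Lemma 13, drawing it independently for each step in case (b). Starting from $V_{H+1,i}=0$, define
$$Q_{h,i}(w,a)=\sum_oP_h(o\mid w,a)\big[r_{h,i}(a,o)+V_{h+1,i}(wao)\big],$$
$$\pi_h(w)=\mathrm{Sel}_h(Q_h(w,\cdot)),\qquad V_{h,i}(w)=\langle\pi_h(w),Q_{h,i}(w,\cdot)\rangle.$$
Every one-step deviation gains at most $\eta$. By backward induction, $\pi$ is an $H\eta$-equilibrium of the required kind from every history.

**Sensitivity.** Let $\Delta_h(w,w')=\max_{i,a}\mathbb E|Q_{h,i}(w,a)-Q_{h,i}(w',a)|$, with expectation over the selection rules. Since $\mathrm{Sel}_h$ is independent of $Q_h$,
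$$\mathbb E\|\pi_h(w)-\pi_h(w')\|_1\le K\Delta_h(w,w').$$

Now compare $V_{h,i}(w)$ with $V_{h,i}(w')$. Changing the action distribution contributes at most $HK\Delta_h/2$ in expectation. Changing the payoff array contributes at most $\Delta_h$ in case (a) and $|\mathcal A|\Delta_h$ in case (b). Each is at most $HK\Delta_h/2$. Thus $\mathbb E|V_{h,i}(w)-V_{h,i}(w')|\le HK\Delta_h(w,w')$.

Setting $\Delta_{H+1}=0$, we obtain
$$\Delta_h(w,w')\le Hd_h(w,w')+HK\max_a\sum_oP_h(o\mid w,a)\Delta_{h+1}(wao,w'ao).\tag{5}$$

Say that two windows at step $h$ *merge within $j$ steps* if $h+j>H$, or if appending any common sequence of $j$ action–observation pairs makes them equal. For such windows,
$$\Delta_h(w,w')\le H(3HK)^{j-1}d_h(w,w').$$
For $j=1$, the last term of equation 5 vanishes. The induction step follows from equations 3 and 5, because $1+2HK(3HK)^{j-2}\le(3HK)^{j-1}$. All pairs of windows merge within $L$ steps.

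**A latent policy.** Put $\tilde\pi_h(w)=\pi_h(\bar w)$ and $g_h(w)=\mathrm{TV}(\pi_h(w),\tilde\pi_h(w))$. Equation 4 gives
$$\mathbb Eg_h(w)\le\tfrac13(3HK)^Le_h(w).$$

For any deviation, including no deviation, couple the recommendations of $\pi$ and $\tilde\pi$ until they first differ. Total rewards lie in $[0,H]$, so every deviation from $\tilde\pi$ gains at most
$$H\eta+2H\max_{\pi'}\sum_h\mathbb E^{\pi'}g_h(w_h).\tag{6}$$

In case (a), $g_h$ is deterministic, and the second term is at most $H^2(3HK)^L\chi$.

In case (b), each history has probability under $\pi'$ at most $|\mathcal A|^H$ times its probability under uniform actions. Apply this bound first and then average over the selection rules. For some realization of the rules, the second term is again at most $H^2(3HK)^L\chi$.

Finally, $3HK=\chi^{-1/(L+1)}$, so equation 6 is at most $4H^2\kappa\chi^{1/(L+1)}$. Under uniform error in case (a), the same coupling works from any starting history. ∎

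### B.3 Proof of Proposition 9

For $L=1$, use backward induction and play at $w$ an exact NE of $Q_h(\bar w,\cdot)$. Since $wao=\bar wao$, the arrays at $w$ and $\bar w$ differ by at most $Hd_h(w,\bar w)\le2He_h(w)$. A one-step deviation gains at most $4He_h(w)$. Summing along any deviation gives gap at most $4H^2\xi$.

In the other two cases, let $Q_h^\star$ be the optimal or minimax action value. Fix the first joint action. The payoff of every continuation plan changes by at most $Hd_h(w,\bar w)$ when $w$ is replaced by $\bar w$. Maxima and minimax values preserve this bound.

Play at $w$ an optimal joint action, or the pair of maximin strategies, for $Q_h^\star(\bar w,\cdot)$. The one-step loss is at most $4He_h(w)$. By telescoping, the team attains its optimum within $4H^2\xi$. In the constant-sum case, each player guarantees her value within $4H^2\xi$, so the gap is at most $8H^2\xi$. ∎

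## C Proofs for Section 5

### C.1 The Construction

Fix integers $k\ge2$ and $n\ge4k$, and let $\gamma\in(0,1]$. Put $\theta(j)=-2+4j/n$, and use $\mathrm{sgn}(0)=0$. Subscripts on actions now denote players.

1. The players simultaneously bid $j_1,j_2\in\{0,\ldots,n\}$. Player $i$ receives $\frac14\mathrm{sgn}(j_{-i}-j_i)$.
2. They observe $(j,u)$. The index $j$ is drawn uniformly from the list $(j_1,j_2,0,n)$, and $u$ is independently uniform on $\{0,\ldots,k-1\}$. Player 1 chooses $y\in\{0,\ldots,k-1\}$. Neither $u$ nor $y$ affects rewards or later observations.
3. After a blank observation, the players choose $a_1,a_2\in\{\pm1\}$. A final sign $o$ has mean $\theta(j)/3$. Player $i$ receives $a_{-i}+\gamma a_i(a_{-i}+3o)$.

The state is $(j,u)$ at step 2 and $j$ at step 3, so the game is 2-decodable. Rewards lie in $[-5,5]$. Rescaling them to $[0,1]$ divides all gains by 10.

The representation is
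$$z_1=0,\qquad z_2=j,\qquad z_3=j+((u+y)\bmod k).$$
The first two steps are decoded exactly. At step 3, the decoder predicts mean $\theta(z_3)/3\in[-1,1]$. The uniform error is at most $k/n$.

Fix a latent product policy. Given $j$, the action $y$ is independent of $u$, so $z_3$ is uniform on $I_j=\{j,\ldots,j+k-1\}$. By reading $u$, a deviating player 1 can select any point of $I_j$.

Let $x_i(z)$ be player $i$'s mean action at $z_3=z$, and put $f=(x_1+x_2)/2$. Her expected final reward $V_i(j,z)$ satisfies
$$|V_i(j,z)-x_{-i}(z)|\le3\gamma.\tag{7}$$
Let $\gamma\varrho(j,z)$ be the sum of the players' best gains from deviating at step 3.

**Lemma 14** (Coordination stage). *Writing $\theta=\theta(j)$, we have*
$$\varrho\ge(x_1-x_2)^2,\qquad\varrho\ge2(1-|f|)\,|f+\theta|.$$
*Moreover, $\varrho\ge2(1+f)$ when $j=0$, and $\varrho\ge2(1-f)$ when $j=n$.*

*Proof.* Switching to mean $s$ gains player $i$ exactly $\gamma(s-x_i)(x_{-i}+\theta)$. Taking $s=x_{-i}$ for each player and adding gives the first inequality.

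Next take $s=\mathrm{sgn}(f+\theta)$ for each player. Since $x_1x_2\le f^2$,
$$\varrho\ge2s(f+\theta)-2x_1x_2-2f\theta\ge2\big(|f+\theta|-f(f+\theta)\big).$$
This implies the other three inequalities, using $\theta(0)=-2$ and $\theta(n)=2$. ∎

### C.2 Proof of Theorem 10(a)

Take $n=k^2$ with $k\ge4$. We claim that there are $\gamma>0$ and $k_0$ such that, for every $k\ge k_0$, each latent product policy has gap greater than $\gamma^2$. Choosing $k=\max(k_0,\lceil1/\xi\rceil)$ then proves the statement.

If the claim fails, there is a sequence of games and policies with $\gamma\to0$, $k\to\infty$ and gap at most $\gamma^2$. All $o(1)$ terms below refer to this sequence and are uniform in $j$.

Let $\nu_1,\nu_2$ be the bid distributions and $\nu=(\nu_1+\nu_2)/2$. Draw $J\sim\nu$ and then $Z$ uniformly from $I_J$. Let $g(j)$ be the average of $f$ over $I_j$, so that $|g(j)-g(j-1)|\le2/k$.

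**Deviations at step 3.** Under the policy, $\varrho$ has mean at most $2\gamma$. The index $j$ has law $\nu/2+\delta_0/4+\delta_n/4$. Lemma 14 therefore gives
$$g(0)=-1+o(1),\qquad g(n)=1-o(1),\qquad\mathbb E|x_1(Z)-x_2(Z)|=o(1),\tag{8}$$
$$\mathbb E\big[(1-|f(Z)|)\,|f(Z)+\theta(J)|\big]=o(1).\tag{9}$$

**Deviations at step 2.** Player 1 can select a maximizer of $x_2$ on $I_j$. By equation 7,
$$\mathbb E\big[\max\nolimits_{I_J}x_2-\mathrm{avg}_{I_J}\,x_2\big]=o(1).$$
A function's mean absolute deviation is at most twice its maximum minus its mean. Combining this with equation 8 yields
$$\mathbb E|f(Z)-g(J)|=o(1).\tag{10}$$

**Deviations at step 1.** Let $g_i(j)$ be the average of $V_i(j,\cdot)$ over $I_j$. Up to a term independent of her bid, player $i$'s payoff from bidding $j$ is
$$\tfrac14\big[g_i(j)-\mathbb E_{j'\sim\nu_{-i}}\mathrm{sgn}(j-j')\big].$$
Put $q(j)=\mathbb E\,\mathrm{sgn}(j-J)$. Add the two players' gains from unilaterally bidding $j$. Their first-step rewards under the policy cancel, leaving
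$$g_1(j)+g_2(j)-2q(j)\le\mathbb E_{\nu_1}g_1+\mathbb E_{\nu_2}g_2+8\gamma^2.$$

Equation 7 gives $g_1+g_2=2g+o(1)$. Equations 7 and 8, with $\nu_i\le2\nu$, give $\mathbb E_{\nu_i}g_i=\mathbb E_{\nu_i}g+o(1)$. With $v=\mathbb Eg(J)$, we conclude that
$$g(j)-q(j)\le v+o(1)\quad\text{for every }j.\tag{11}$$
By symmetry $\mathbb Eq(J)=0$, so the left side has mean $v$ under $\nu$. Hence
$$\mathbb E|g(J)-q(J)-v|=o(1).\tag{12}$$
Taking $j=n$ in equation 11 also gives $v\ge-o(1)$.

**The bids have no large atom.** For $j\ge1$, we have $q(j)\ge q(j-1)+\nu(j)$. Equation 11 at $j-1$ therefore gives
$$g(j)-q(j)\le v-\nu(j)+o(1).$$
This holds at $j=0$ too, because $g(0)-q(0)=-\nu(0)+o(1)$ and $v\ge-o(1)$. Averaging over $\nu$ gives $\sum_j\nu(j)^2=o(1)$.

**The contradiction.** Use the quantile coupling to write $J=J(U)$ as a nondecreasing function of a uniform variable $U\in[-1,1]$. The values of $U$ mapped to $j$ form an interval of length $2\nu(j)$ with midpoint $q(j)$. Thus $|q(J)-U|\le\max_j\nu(j)=o(1)$.

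Equation 12 now reads $\mathbb E|g(J)-U-v|=o(1)$. Since $g\le1$, this forces $v\le o(1)$, and so $v=o(1)$. Equation 10 then gives $\mathbb E|f(Z)-U|=o(1)$. The integrand of equation 9 is Lipschitz in $f$, so
$$\mathbb E\big[(1-|U|)\,|U+T(U)|\big]=o(1),\qquad T(s):=\theta(J(s)).$$

However, $T$ is nondecreasing. For $s\in[0,1]$, this implies $|s+T(s)|+|-s+T(-s)|\ge2s$. The last expectation is therefore at least
$$\frac12\int_0^1(1-s)\,2s\,ds=\frac16,$$
a contradiction. ∎

### C.3 Proof of Theorem 10(b)

Remove the bids and their rewards, and draw $j$ uniformly from $\{0,\ldots,n\}$. Take $k=2$, $\gamma=10^{-3}$ and $n\ge\max(8,2/\xi)$. Every pair $(j,z)$ with $z\in\{j,j+1\}$ occurs with positive probability.

Suppose no player can gain more than $\gamma^2$ from any reachable history. Then $\varrho(j,z)\le2\gamma$ at all these pairs. Lemma 14 gives $|x_1-x_2|\le\sqrt{2\gamma}$, $f(0)\le-1+\gamma$ and $f(n)\ge1-\gamma$.

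At step 2, averaged over $u$, player 1 can gain at least $\frac12|x_2(j+1)-x_2(j)|-6\gamma$. Hence
$$|f(j+1)-f(j)|\le2\gamma^2+12\gamma+\sqrt{2\gamma}<\tfrac14.$$

There are therefore indices $j<j'\le n$ with $f(j)\in[-\frac12,-\frac14]$ and $f(j')\in[\frac14,\frac12]$. At both, Lemma 14 gives $|f+\theta|\le2\gamma$. This implies $\theta(j)>0>\theta(j')$, although $\theta$ is increasing. ∎
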